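# Optimal Firing in Low-activity Attractor Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Meilijson and Ruppin on the optimality of *Threshold-Sigmoid* firing in sparsely-connected associative memory networks. The theorem states that among non-negative firing rates with bounded sum and bounded sum of squares, the retrieval signal is maximized by a thresholded linear function of the neurons' beliefs. We hold the signal at its optimal value and raise the threshold until the activity bound is met. The noise bound then follows by summing one elementary inequality. The same argument serves whichever bounds are binding and whether or not beliefs are tied, and it uses no Lagrange multipliers, duality theorem or Cauchy-Schwarz inequality.

## 1 Introduction

The dependence of a cortical neuron's firing rate on its input is often described as *Threshold-Sigmoid (TS)*: zero up to a threshold, and sigmoidal above it. An explanation of this shape at the network level was given in [Meilijson and Ruppin, 1996]. In their model each neuron holds a belief $\lambda$, a sigmoid function of its input field, that it is active in the cued memory. Their main result (Theorem 3, formulated precisely in their Lemma 3.1) is that under restricted activity the optimal firing rate is proportional to $\max(\lambda-b,0)$. Its proof combines a Lagrangean on the set of firing neurons, a perturbation at the edge of this set, a single-crossing lemma and the Cauchy-Schwarz inequality.

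The underlying problem is to maximize a linear function under bounds on the $\ell_1$ and $\ell_2$ norms, and it has since become familiar in sparse principal component analysis. There it is solved by the Karush-Kuhn-Tucker conditions [Witten *et al.*, 2009, Lemma 2.2] or by Lagrangean duality [Luss and Teboulle, 2013]. The shortest route known to us replaces these tools by a standard Cauchy-Schwarz bound (for the bound see, e.g., [Shams Solari, 2026]). On this route, as in [Witten *et al.*, 2009], the thresholded sequence is scaled to meet the $\ell_2$ bound, and the threshold is sought as a root of an equation for the ratio of the two norms. This equation need not have a root (see [Liu *et al.*, 2019] for a detailed study). A complete proof along these lines therefore distinguishes three regimes: the $\ell_1$ bound is slack, both bounds bind, or the largest beliefs are tied and the $\ell_2$ bound is slack.

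In this work we scale the thresholded sequence by its *signal* instead. A suitable threshold then always exists, and the three regimes need not be told apart. The comparison that finishes the proof is borrowed. It is the argument by which a truncated linear function is shown to have the least second moment among non-negative functions with the same linear moments, as in [Hansen and Jagannathan, 1991] and, earlier, for the parabolic density in [Hodges and Lehmann, 1956]. Exchanging the roles of mean and variance is likewise classical [Markowitz, 1952]. Our contribution is the choice of threshold, which lets this comparison prove the whole theorem at once. We have not seen it used for this problem.

The paper is organized as follows. Section 2 describes the model and contains the entire proof of the main theorem. Section 3 derives from it the dependence of the threshold on the activity level, and Section 4 deduces the symmetrically-coded case. None of the results cited above is used in the proofs.

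## 2 Signaling in Low-activity $\{0,1\}$ Networks

### 2.1 The Model

We work in the setting of [Meilijson and Ruppin, 1996], which builds on [Tsodyks and Feigel'man, 1988]. A network of $N$ neurons stores $\{0,1\}$ patterns $\xi^\nu$, with a proportion $p$ of 1's, in the weights

$$W_{ij}=\sum_\nu(\xi^\nu_i-p)(\xi^\nu_j-p),\qquad W_{ii}=0 .\tag{1}$$

Neuron $j$ has belief $\lambda_j$ that it is active in the cued pattern, and fires at rate $a_j\ge0$. Under the independence assumptions of the model, the input field $\sum_jW_{ij}a_j$ has *signal* $s(a)$ and *noise* proportional to $n(a)$, where

$$s(a)=\sum_j(\lambda_j-p)a_j ,\qquad n(a)=\Big(\sum_j a_j^2\Big)^{1/2}.\tag{2}$$

The *activity* of the sequence $a$ is $\sum_j a_j$. Given $L>0$ and $S>0$, the problem of optimal firing, as posed in their Lemma 3.1, is

$$\text{maximize } s(a)\quad\text{subject to}\quad \sum_j a_j\le L,\quad \sum_j a_j^2\le S,\quad a_j\ge0\ \text{ for all } j .\tag{3}$$

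From here on, $p$ and the $\lambda_j$ may be arbitrary real numbers. We write $\lambda^*=\max_j\lambda_j$. If $\lambda^*\le p$, no sequence has positive signal, and (3) is solved by $\max(\lambda_j-p,0)=0$. We therefore assume $\lambda^*>p$.

### 2.2 The Optimality of Thresholded Firing

We now prove

**Theorem 1.**

*Let $L,S>0$ and $\lambda^*>p$. Problem (3) is solved by $v_j=c\max(\lambda_j-b,0)$, for some $c>0$ and $p\le b<\lambda^*$.*

**Proof:**

The feasible set is compact, so (3) has a solution $a$, and $s(a)>0$ since $\lambda^*>p$. For $p\le t<\lambda^*$ the sequence $\max(\lambda_j-t,0)$ has positive signal. Let $v(t)$ be its multiple whose signal is $s(a)$.

The activity of $v(t)$ is continuous in $t$. For $t$ close to $\lambda^*$ only neurons with belief $\lambda^*$ fire, so that

$$\sum_j v_j(t)=\frac{s(a)}{\lambda^*-p}\le\sum_j a_j\le L .\tag{4}$$

Hence there is a smallest threshold $b\ge p$ at which the activity is at most $L$. Write $v_j=v_j(b)=c\max(\lambda_j-b,0)$. This sequence has the optimal signal and meets the activity bound, so it remains only to check that $\sum_j v_j^2\le S$.

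By the minimality of $b$, either $b=p$ or $\sum_j v_j=L$. Since $s(v)=s(a)$,

$$\sum_j(\lambda_j-b)(a_j-v_j)=(b-p)\Big(\sum_j v_j-\sum_j a_j\Big)\ge0 .\tag{5}$$

For every $j$,

$$a_j^2-v_j^2-(a_j-v_j)^2=2v_j(a_j-v_j)\ \ge\ 2c(\lambda_j-b)(a_j-v_j),\tag{6}$$

because the last two expressions coincide when $\lambda_j>b$, while otherwise $v_j=0$ and the last one is non-positive. Summing (6) and using (5),

$$\sum_j v_j^2+\sum_j(a_j-v_j)^2\le\sum_j a_j^2\le S .\qquad\square\tag{7}$$

Since the belief is a sigmoid function of the input field, the optimal firing rate is a TS function of that field. Note that $v$ depends on $a$ only through the optimal value $s(a)$. Thus (7) holds for every solution $a$, and $v$ is the unique solution of least noise.

## 3 The Dependence of the Threshold on Activity

The proof above locates $b$ by means of the optimal signal. We shall now read $b$ directly from the activity allowed, and restate optimality in terms of the ratio $s/n$. This ratio is invariant under scaling, so we measure the *activity level* of a non-zero sequence $a\ge0$ by

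$$A(a)=\frac{\sum_j a_j}{n(a)} .\tag{8}$$

Let $\rho=L/\sqrt S$ be the level allowed, let $u_j(t)=\max(\lambda_j-t,0)$, and let $m$ be the number of neurons with belief $\lambda^*$. For $t<\lambda^*$ these $m$ neurons share the largest entry of $u(t)$. Hence $n(u(t))^2\le \max_j u_j(t)\sum_j u_j(t)\le\big(\sum_j u_j(t)\big)^2/m$, that is,

$$A(u(t))\ge\sqrt m .\tag{9}$$

Thus $\rho\ge\sqrt m$ is necessary for any non-zero TS sequence to have level at most $\rho$. When the largest belief is unique this condition is just $\rho\ge1$, without which no non-zero sequence at all qualifies.

**Theorem 2.**

*Let $\lambda^*>p$, and let $v$ and $b$ be as constructed in the proof of Theorem 1.*

*(i) If $\rho\ge\sqrt m$, then $b$ is the smallest $t\in[p,\lambda^*)$ with $A(u(t))\le\rho$. The sequence $\max(\lambda_j-b,0)$ maximizes $s/n$ among all non-zero, non-negative sequences of activity level at most $\rho$, and is the only maximizer up to scaling.*

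*(ii) If $\rho<\sqrt m$, then $v$ equals $L/m$ on the neurons with belief $\lambda^*$, and zero elsewhere.*

**Proof:**

Let $e$ be the sequence described in (ii). We first show that $n(v)^2<S$ implies $v=e$. If $n(v)^2<S$, a small step from $v$ toward $e$ is feasible, so $s(v)\ge s(e)=(\lambda^*-p)L$. This forces $v$ to have activity $L$ and to vanish wherever $\lambda_j<\lambda^*$. Being a function of the belief, $v$ equals $e$.

If $\rho<\sqrt m$, then (9) gives $n(v)^2\le L^2/m<S$, which proves (ii).

If $\rho\ge\sqrt m$, then $n(e)^2=L^2/m\ge S$, so we must have $n(v)^2=S$. Hence $A(v)\le\rho$. Any sequence $w\ge 0$ with $A(w)\le\rho$, once scaled so that $n(w)^2=S$, is feasible in (3). Therefore $s(w)/n(w)\le s(v)/n(v)$. If equality holds then $w$ solves (3), and (7) gives $w=v$.

Finally, for $p\le t<b$ the activity of $v(t)$ exceeds $L$. So (5), (6) and (7) hold with $t$ and $v(t)$ in place of $b$ and $v$. Thus $n(v(t))^2\le S$, and $A(u(t))=A(v(t))>\rho$. $\square$

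We see that, for given beliefs and coding level $p$, the shape of the optimal sequence is determined by $\rho$ alone. Part (ii) is the regime in which the equation $A(u(t))=\rho$ is unsolvable because of ties. For example, take beliefs $(0.9,0.9,0.5)$, $p=0.1$ and $L=S=1$. Every $u(t)$ has level at least $\sqrt2>\rho$, yet the proof of Theorem 1 applies unchanged and yields $b=0.5$ and $v=(\frac12,\frac12,0)$.

## 4 Signaling in Low-activity $\{-1,+1\}$ Networks

In the symmetrically-coded model the activations may have either sign, and the signal is $\sum_j x_ja_j$ with $x_j=2\lambda_j-1$. This case, Theorem 2 of [Meilijson and Ruppin, 1996], needs no separate analysis.

**Theorem 3.**

*Let $L,S>0$. Among real sequences with $\sum_j|a_j|\le L$ and $\sum_j a_j^2\le S$, the signal $\sum_j x_ja_j$ is maximized by $a_j=c\,\mathrm{sign}(x_j)\max(|x_j|-d,0)$, for some $c>0$ and $d\ge0$.*

**Proof:**

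The claim is trivial if all $x_j$ vanish. Otherwise apply Theorem 1 with $|x_j|$ in place of $\lambda_j$ and $p=0$, to obtain $v_j=c\max(|x_j|-d,0)$. For every admissible $a$,

$$\sum_j x_ja_j\le\sum_j|x_j||a_j|\le\sum_j|x_j|v_j ,\tag{10}$$

and the admissible sequence $\mathrm{sign}(x_j)v_j$ attains this bound. $\square$

## 5 Summary

The optimality of TS firing rests on a single comparison. Among thresholded sequences carrying the optimal signal, the first one that meets the activity bound is no noisier than any optimal sequence, and is therefore optimal itself. Apart from inequality (6), the argument needs only the existence of a maximum and the continuity of one function of one variable. It covers all positive bounds and all beliefs, tied or not. The dependence of the threshold on the activity level and the symmetrically-coded case follow from it.
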